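# Slowest Consensus in Directed Moving Neighborhood Networks with Independent Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the underlying graph determines the almost sure exponential rate of consensus among a fixed number $n$ of random walkers that communicate when they occupy the same node. Assume that the unidirectional links fail independently, with probabilities strictly between 0 and 1, and that the step size is below half of its usual bound. For reversible walks we show that the rate equals, up to constant factors, the least energy of a map from the agents' positions to a sphere. We then find the slowest networks on $m$ nodes. For lazy simple random walks on undirected graphs or Eulerian digraphs, the least rate is of order $m^{-1}$ for two agents, $m^{-2}\sqrt{\log m}$ for three, and $m^{-3+2/(n-1)}$ for $n\ge4$. On general strongly connected digraphs it is of order $m^{1-n}$. The lower bounds also hold for the full range of step sizes and with arbitrary dependence among simultaneous links.

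## 1. Introduction

Agents that repeatedly average their states with those of their neighbors can reach agreement even if the communication graph is never connected. What matters is that the graphs seen over successive time intervals are jointly connected [6]. The moving neighborhood network of Skufca and Bollt [13], analyzed further in [11], produces such graphs from the motion of the agents. Here $n$ agents perform independent random walks on a fixed graph with $m$ nodes, and they interact only when they meet. Shang [12] allowed a weighted directed underlying graph and unreliable unidirectional links, and obtained almost sure consensus when the links are balanced.

How slow can this consensus be, and on which graphs is it slowest? Two guesses suggest themselves. The limiting drift estimate in [12] involves the graph only through the probability $\pi^T\pi\geq 1/m$ that two stationary walkers coincide. This suggests a worst time scale of $m$. On the other hand, two lazy walkers on an undirected graph may need time of order $m^3$ to meet [7]. We show that, for independently failing links and $n\geq 3$, the answer on undirected graphs lies strictly between the two and depends on $n$.

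The general theory of random averaging does not settle the question. Touri and Nedić [14] characterize convergence for independent stochastic matrices that are strongly aperiodic and balanced in expectation. Bajović et al. [1] find the large deviation rate for i.i.d. symmetric matrices. For push-sum algorithms, the almost sure rate is described by Lyapunov exponents in [4]. Under Markovian switching it is bounded on one side by a second moment spectral radius in [5]. In our model, second moments can underestimate the almost sure rate by an arbitrary factor (Remark 3). Benjamini and Hermon [2] study the first time at which the meetings of about $m$ walkers form a connected graph. We need instead the long-run frequency of this event, for a fixed number of walkers.

This paper makes three contributions. All of them concern independently failing links and small step size (Assumption 2), and all constants are independent of the graph.

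First, we give a Dirichlet principle that determines the rate up to constant factors for every reversible walk. Second, we deduce that a lazy walk on a digraph is never slower, by more than a constant factor, than its symmetrization. This parallels a known comparison for capacities; see [3]. Third, we determine the order of the least rate on $m$ nodes for undirected, Eulerian and general directed graphs. To our knowledge these questions have not been considered before.

Section 2 describes the model. Section 3 introduces the tools and states the results, and Section 4 proves them.

## 2. Problem setup

We follow the notation of [12]. Let $\bar G$ be a digraph on the node set $\bar V=[m]$, $m\ge2$, with positive arc weights $w_{uv}$ and possibly with loops. The random walk on $\bar G$ has transition matrix $Q=(q_{uv})$, where $q_{uv}=w_{uv}/\sum_{v'}w_{uv'}$.

**Assumption 1.** $\bar G$ is strongly connected and aperiodic.

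This assumption is in force throughout. Let $\pi$ be the stationary distribution. The walk is *reversible* if $\pi_uq_{uv}=\pi_vq_{vu}$ for all $u,v$, and *lazy* if $q_{uu}\ge1/2$ for all $u$.

Agents $1,\dots,n$, with $n\geq2$, perform independent walks $Y_1(t),\dots,Y_n(t)$. The configuration $Y(t)\in\bar V^n$ is an irreducible Markov chain with stationary distribution $\mu=\pi^{\otimes n}$. Agents $i\ne j$ *meet* at time $t$ if $Y_i(t)=Y_j(t)$.

Let $E(t)$ be the set of links at time $t$. Given the walks, the sets $E(0),E(1),\dots$ are independent, and the law of $E(t)$ depends only on $Y(t)$. The link $(i,j)$ is present with probability $p_{ij}\in(0,1]$ if $i$ and $j$ meet, and is absent otherwise. The states evolve by

$$X_i(t+1)=X_i(t)+\varepsilon\sum_{j:(i,j)\in E(t)}b_{ij}\big(X_j(t)-X_i(t)\big),\tag{1}$$

where $b_{ij}>0$, $\triangle=\max_i\sum_{j\ne i}b_{ij}$ and $0<\varepsilon<1/\triangle$. Thus $X(t+1)=F(t)X(t)$ with $F(t)$ stochastic.

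Our upper bounds on the rate require the next condition. It is imposed only where stated.

**Assumption 2.** Given the walks, the links at each instant are independent. Moreover, $p_{ij}<1$ for all $i\neq j$, and $\varepsilon<1/(2\triangle)$.

Put $\operatorname{osc}x=\max_ix_i-\min_ix_i$. For a stochastic matrix $F$, let $\tau(F)=\max\{\operatorname{osc}Fx:\operatorname{osc}x=1\}$. The *consensus rate* is

$$\gamma=-\lim_{t\to\infty}\frac1t\log\tau\big(F(t-1)\cdots F(0)\big)\in[0,\infty].$$

Since $\tau$ is submultiplicative, Kingman's theorem shows that the limit exists and is almost surely constant. It is the same for all initial positions, because $\mu$ has full support.

**Remark 1.** The letters $c,C,c_0,c_1,\dots$ denote positive constants that depend only on $n$, $\varepsilon$, $(b_{ij})$ and $(p_{ij})$. They never depend on $\bar G$ or $m$.

**Remark 2.** We do not require the links to be balanced. Results that do not invoke Assumption 2 apply in particular to the balanced links of [12], drawn afresh at each instant.

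## 3. Preliminaries and main results

The *meeting graph* of a time interval is the undirected graph on $[n]$ that joins the pairs meeting during the interval. The interval is *connected* if this graph is connected. As in [1], let $t_0=0$ and let $t_{k+1}$ be the least $t$ such that $[t_k,t)$ is connected. We call the intervals $[t_k,t_{k+1})$ *epochs*.

The number of epochs completed by time $T$ is the largest number of disjoint connected intervals in $[0,T)$. This number is superadditive, so epochs have an almost surely constant frequency $\nu=\lim_k k/t_k$. Every epoch contains a meeting, and every instant at which all the agents coincide ends an epoch. Hence

$$m^{1-n}\le\sum_u\pi_u^n\le\nu\le\binom n2\pi^T\pi.\tag{2}$$

We need three lemmas. The first is the classical Dirichlet principle.

**Lemma 1.** ([9], Chapter 2) *Let $Z(t)$ be a finite irreducible reversible Markov chain in its stationary distribution $\mu$. Let $A,A'$ be disjoint nonempty sets of states. Then*

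$$\sum_{y\in A}\mu(y)\,\mathbb P_y(Z\text{ hits }A'\text{ before returning to }A)=\min_\psi\tfrac12\,\mathbb E\big(\psi(Z(1))-\psi(Z(0))\big)^2,$$

*where $\psi$ ranges over the functions equal to $0$ on $A$ and to $1$ on $A'$.*

Let $\bar F(t)$ be the conditional expectation of $F(t)$ given the walks, and put
$$\delta=\min\{1-\varepsilon\triangle,\ \min_{i\ne j}\varepsilon b_{ij}p_{ij}\}.$$
Bounds of the following kind are known [8, 14]. We include a short proof.

**Lemma 2.** *For $t\le T$, the vector $\alpha(t)^T=\mathbf 1^T\bar F(T-1)\cdots\bar F(t)$ has sum $n$, and each of its entries is at least $\delta^{n-1}$.*

The third lemma reduces the problem to the motion of the agents.

**Lemma 3.** *We have $\gamma\ge c\nu$. Under Assumption 2, also $\gamma\le C\nu$.*

Now let $\mathbb S=\{x\in\mathbb R^n:\mathbf 1^Tx=0,\ \|x\|=1\}$ be the sphere of normalized disagreements, where $\|\cdot\|$ is the 2-norm. For $y\in\bar V^n$ put

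$$U_y(x)=\sum_{i<j,\ y_i=y_j}(x_i-x_j)^2.$$

For a map $f:\bar V^n\to\mathbb S$, and with $Y(0)$ distributed as $\mu$, define

$$\mathcal D(f)=\mathbb E\|f(Y(1))-f(Y(0))\|^2,\qquad \mathcal U(f)=\sum_y\mu(y)U_y(f(y)),$$

$$\kappa=\min_{f:\bar V^n\to\mathbb S}\big(\mathcal D(f)+\mathcal U(f)\big).$$

So $\kappa$ is small when one can assign to each configuration a unit disagreement that changes slowly along the walks and on which meeting agents nearly agree.

**Theorem 1.** *(i) For every underlying graph, $\gamma\ge c\kappa$.*

*(ii) If the walk is reversible and Assumption 2 holds, then $c\kappa\le\gamma\le C\kappa$.*

**Corollary 1.** *Suppose that $Q$ is lazy and Assumption 2 holds. Let $\tilde Q$ have entries $\tilde q_{uv}=(q_{uv}+\pi_vq_{vu}/\pi_u)/2$. Then $\gamma(Q)\ge c\,\gamma(\tilde Q)$.*

By a *simple digraph* we mean a strongly connected digraph without loops or multiple arcs. It is always equipped with the lazy simple random walk: $q_{uu}=1/2$, and $q_{uv}=1/(2d_u)$ for each arc $(u,v)$, where $d_u$ is the out-degree. It is *Eulerian* if in-degrees equal out-degrees. Connected undirected graphs are Eulerian, each edge being counted as two opposite arcs.

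For $n\ge3$ put

$$\Gamma(m,d)=\frac{d^{\,n-2}}{m^{n-1}}+\frac{\Lambda}{d\,m^2},\qquad \Lambda=\begin{cases}\log m,&n=3,\\ 1,&n\ge4.\end{cases}$$

**Theorem 2.** *Let $n\ge3$.*

*(i) Every Eulerian simple digraph with $m$ nodes and average out-degree $d$ satisfies $\gamma\ge c\,\Gamma(m,d)$.*

*(ii) Let Assumption 2 hold. For every integer $1\le s\le m/2$ there is a connected undirected graph on $m$ nodes, with average degree $d\in[s/4,3s]$, for which $\gamma\le C\,\Gamma(m,d)$.*

**Theorem 3.** *Under Assumption 2, the infimum of $\gamma$ over the $m$-node graphs of each class below has the stated order, up to factors $c$ and $C$.*

| Class | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Connected undirected graphs, or Eulerian simple digraphs | $m^{-1}$ | $m^{-2}\sqrt{\log m}$ | $m^{-3+2/(n-1)}$ |
| All simple digraphs, or all weighted digraphs satisfying Assumption 1 | $m^{-1}$ | $m^{-2}$ | $m^{1-n}$ |

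## 4. Proofs

We prove Lemmas 2 and 3 first, and then the main results in order.

**Proof of Lemma 2.** The sum is $n$ because the factors are stochastic. For the lower bound, start with the unit vector $z(t)=e_j$ and put $z(s+1)=\bar F(s)z(s)$. The support of $z(s)$ never shrinks, since the diagonal entries of $\bar F(s)$ are positive.

Suppose no agent in the support meets an agent outside it at time $s$. Then the support is unchanged, and the new entries on it are averages of the old ones. So the least positive entry does not decrease.

Otherwise the support grows, and the least positive entry is at least $\delta$ times its previous value. This happens at most $n-1$ times. Hence $\alpha_j(t)\ge z_j(T)\ge\delta^{n-1}$. $\square$

**Proof of Lemma 3.** We condition on the walks throughout. The epochs are then fixed, and $X(t)$ is an inhomogeneous Markov chain with filtration $\mathcal F_t$.

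We use the following *gap property*, as in the sorting argument of [10]. Let $A,A'$ be disjoint sets of agents whose union meets no other agent during $[a,T)$. Suppose that
$$\min_{i\in A}X_i(a)-\max_{i\in A'}X_i(a)\ge g>0.$$
Until $A$ meets $A'$, each set averages only internally, so the inequality persists. If they meet during $[a,T)$, then $U_{Y(t)}(X(t))\ge g^2$ at the first such instant $t$. If they do not, then $\operatorname{osc}X(T)\ge g$.

*Lower bound.* Fix $T=t_k$ and take $\alpha(t)$ from Lemma 2. We use the time-varying Lyapunov function of [14],

$$\xi(t)=\min_{r\in\mathbb R}\sum_i\alpha_i(t)(X_i(t)-r)^2.$$

Every row of a stochastic matrix satisfies

$$\Big(\sum_jF_{ij}z_j\Big)^2=\sum_jF_{ij}z_j^2-\sum_{j<l}F_{ij}F_{il}(z_j-z_l)^2.$$

Apply this to $z=X(t)-r\mathbf 1$, where $r$ is the minimizer at time $t$. We have $\alpha(t+1)^T\bar F(t)=\alpha(t)^T$ and $F_{ii}(t)\ge\delta$. Also $\bar F_{ij}(t)\ge\delta$ when $i$ and $j$ meet. Therefore

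$$\mathbb E(\xi(t+1)\mid\mathcal F_t)\le\xi(t)-\delta^{n+1}U_{Y(t)}(X(t)).$$

At the start $t_l$ of an epoch, the sorted states have a gap of at least $\operatorname{osc}X(t_l)/n$. The two sides of this gap meet during the epoch. Since $\xi(t)\le n(\operatorname{osc}X(t))^2$, the gap property gives

$$\mathbb E(\xi(t_{l+1})\mid\mathcal F_{t_l})\le(1-c_0)\xi(t_l),\qquad c_0=\delta^{n+1}/n^3,\quad l<k.$$

Moreover $\xi(T)\ge(\operatorname{osc}X(T))^2/2$. It follows that

$$\mathbb E(\operatorname{osc}X(t_k))^2\le2n(1-c_0)^k(\operatorname{osc}X(0))^2.$$

Apply Markov's inequality and the Borel–Cantelli lemma with $X(0)=e_1,\dots,e_n$. Since $\tau(F)\le\sum_j\operatorname{osc}Fe_j$, we obtain $\gamma\ge c_0\nu/2$.

*Upper bound.* Let Assumption 2 hold. We first show that there is $c_2\in(0,1)$ such that, whenever $[a,T)$ is not connected,

$$\mathbb E\big((\operatorname{osc}X(T))^2\mid\mathcal F_a\big)\ge c_2(\operatorname{osc}X(a))^2.\tag{3}$$

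The point is that $c_2$ does not depend on the length of the interval.

Condition on $\mathcal F_a$ and normalize so that $\operatorname{osc}X(a)=1$. Choose a nonempty proper set $S$ of agents that does not meet $S^c$ during $[a,T)$. With $\alpha(t)$ defined by the horizon $T$, put

$$D(t)=\frac1{|S|}\sum_{i\in S}\alpha_i(t)X_i(t)-\frac1{|S^c|}\sum_{i\in S^c}\alpha_i(t)X_i(t),\qquad a\le t\le T.$$

The matrices $\bar F(t)$, $a\le t<T$, are block diagonal with respect to $S$ and $S^c$. Hence $D(t)$ is a martingale. For the same reason each of its two terms is a weighted average of states, so $|D(t)|\le\operatorname{osc}X(t)$.

By Lemma 2 and the independence of the links,

$$\begin{aligned}\operatorname{Var}(D(t+1)\mid\mathcal F_t)&\ge\frac{\delta^{2n-2}}{n^2}\sum_{i\ne j,\ Y_i(t)=Y_j(t)}\varepsilon^2b_{ij}^2p_{ij}(1-p_{ij})(X_i(t)-X_j(t))^2\\&\ge c_1U_{Y(t)}(X(t)).\end{aligned}$$

Consequently

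$$\mathbb E(\operatorname{osc}X(T))^2\ge\mathbb ED(T)^2\ge D(a)^2+c_1\sum_{t=a}^{T-1}\mathbb E\,U_{Y(t)}(X(t)).$$

If $X(a)$ has oscillation at most $1/3$ on each of $S$ and $S^c$, then $|D(a)|\ge1/3$. Otherwise one of these sets splits into two parts separated by a gap of at least $1/(3n)$. By the gap property, either the last sum is at least $1/(9n^2)$, or $\operatorname{osc}X(T)\ge1/(3n)$ surely. This proves (3).

The oscillation never increases. So (3) implies, with $\theta=c_2/2$ and $X(a)$ nonconstant,

$$\mathbb P\big(\operatorname{osc}X(T)>\theta\operatorname{osc}X(a)\mid\mathcal F_a\big)\ge c_2-\theta^2\ge\theta.\tag{4}$$

In addition, a step of (1) moves each state by at most $\varepsilon\triangle\operatorname{osc}X(t)$. Thus $\operatorname{osc}X(t+1)\ge\beta\operatorname{osc}X(t)$, where $\beta=1-2\varepsilon\triangle>0$.

Take a nonconstant $X(0)$ and consider the epoch $[t_l,t_{l+1})$. Put $T=t_{l+1}-1$, so that $[t_l,T)$ is not connected. Let $\sigma_0=t_l$. Let $\sigma_{r+1}$ be the first $t\in(\sigma_r,T]$ with $\operatorname{osc}X(t)\le\theta\operatorname{osc}X(\sigma_r)$, if there is one. Let $R_l$ be the largest $r$ for which $\sigma_r$ is defined.

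By (4) and the strong Markov property, $\mathbb P(R_l\ge r\mid\mathcal F_{t_l})\le(1-\theta)^r$. By the one-step bound,

$$\operatorname{osc}X(t_{l+1})\ge(\beta\theta)^{R_l+1}\operatorname{osc}X(t_l).$$

The variables $R_l+1$ have conditional means at most $1/\theta$ and uniformly bounded second moments. The strong law for martingales gives
$$\limsup_{k\to\infty}\frac1k\sum_{l<k}(R_l+1)\le\frac1\theta\quad\text{almost surely}.$$
Hence $\gamma\le\nu\,\theta^{-1}\log\frac1{\beta\theta}$. $\square$

We record two facts about the sphere. First,

$$\sum_{i<j}(x_i-x_j)^2=n\qquad\text{for }x\in\mathbb S.\tag{5}$$

Second, for a nonconstant $h\in\mathbb R^n$, let $\hat h\in\mathbb S$ be obtained by subtracting the mean and normalizing. The centered vector has norm at least $\operatorname{osc}h/\sqrt2$. Since $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$, we get

$$\|\hat h-\hat h'\|\le3\|h-h'\|/\operatorname{osc}h.\tag{6}$$

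**Proof of Theorem 1.** Start the walks from $\mu$. By Lemma 3 it suffices to compare $\kappa$ with $\nu$.

(i) We construct a map of energy at most $C\nu$. Let $T_t$ be the least $T\ge t$ such that $[t,T]$ is connected. Let $S_t$ be the component of agent 1 in the meeting graph of $[t,T_t)$. This is a proper subset of $[n]$, and it is a fixed function of $(Y(s))_{s\ge t}$.

Consider an epoch with first instant $a$ and last instant $b$. For $t\in[a,b]$ we have $T_t\ge b$. So $S_t$ is determined by $(Y(s))_{s\ge b}$ together with the partition of $[n]$ into the components of the meeting graph of $[t,b)$.

This partition can only become finer as $t$ increases. Hence at most $n$ instants $t$ of the epoch satisfy $S_t\ne S_{t+1}$. By the ergodic theorem,

$$\mathbb P(S_0\ne S_1)\le n\nu.$$

Define $h(y)=\mathbb E(\mathbf 1_{S_0}\mid Y(0)=y)\in[0,1]^n$. Stationarity and the Markov property give

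$$\begin{aligned}\mathbb E\|h(Y(1))-h(Y(0))\|^2&=2\,\mathbb E\big\langle h(Y(0)),\,h(Y(0))-h(Y(1))\big\rangle\\&=2\,\mathbb E\big\langle h(Y(0)),\,\mathbf 1_{S_0}-\mathbf 1_{S_1}\big\rangle\le2n^2\nu.\end{aligned}$$

Since $h_1=1$ and $\sum_ih_i\le n-1$, we have $\operatorname{osc}h(y)\ge1/n$. By (6), the map $f=\hat h$ satisfies $\mathcal D(f)\le18n^4\nu$.

Suppose that the coordinates of $y=Y(0)$ are not all equal. Then $T_0>0$, so $h_i(y)=h_j(y)$ whenever $y_i=y_j$, and $U_y(f(y))=0$. By (5) and (2), the remaining configurations contribute at most $n\sum_u\pi_u^n\le n\nu$ to $\mathcal U(f)$. Thus $\kappa\le C\nu$.

(ii) Fix $f:\bar V^n\to\mathbb S$ and put $\eta=1/(3n^2)$. We claim that every epoch has one of the following properties:

(a) $U_{Y(t)}(f(Y(t)))\ge\eta^2$ at one of its instants;

(b) some coordinate $f_i(Y(t))$ varies by at least $\eta$ over the epoch.

Suppose both fail, and let $x$ be the value of $f(Y(t))$ at the first instant. Then $|x_i-x_j|<3\eta$ along every edge of the meeting graph. This graph is connected, so $\operatorname{osc}x<3n\eta=1/n$. But every $x\in\mathbb S$ has $\operatorname{osc}x\ge1/\sqrt n$. The claim follows.

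By the ergodic theorem and Markov's inequality, the epochs with property (a) have frequency at most $\mathcal U(f)/\eta^2$.

An epoch with property (b) visits both of the sets
$$A=\{f_i\le r\eta/2\},\qquad A'=\{f_i\ge(r+1)\eta/2\}$$
for some $i$ and some integer $r$ with $|r|\le2/\eta$. It therefore contains an instant at which $Y$ lies in one of these sets and its next visit to $A\cup A'$ is to the other.

For each of the two directions, the frequency of such instants is the left side of Lemma 1. The lemma applies because $Y$ is reversible. Take $\psi$ to be $2f_i/\eta-r$ truncated to $[0,1]$, and use $1-\psi$ for the opposite direction. This bounds each frequency by $2\mathcal D(f)/\eta^2$.

Summing over $i$, $r$ and both directions gives $\nu\le C(\mathcal D(f)+\mathcal U(f))$. $\square$

It will be convenient to move one agent at a time. Write $y^{i\to v}$ for $y$ with its $i$th coordinate replaced by $v$, and put

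$$\mathcal D_i(f)=\sum_y\mu(y)\sum_vq_{y_iv}\|f(y^{i\to v})-f(y)\|^2.$$

For a lazy walk,

$$2^{1-n}\sum_i\mathcal D_i(f)\le\mathcal D(f)\le n\sum_i\mathcal D_i(f).\tag{7}$$

For the left inequality, keep only the steps in which exactly one agent changes its position. For the right one, update the coordinates in turn and use the Cauchy–Schwarz inequality. Each intermediate configuration has law $\mu$.

**Proof of Corollary 1.** The walk $\tilde Q$ is irreducible, lazy and reversible, with stationary distribution $\pi$. The forms $\mathcal D_i$ and $\mathcal U$ depend only on $\pi$ and on the sums $\pi_uq_{uv}+\pi_vq_{vu}$. So they are the same for $Q$ and $\tilde Q$. By (7), $\kappa(Q)\ge c\,\kappa(\tilde Q)$. Now apply Theorem 1(i) to $Q$ and Theorem 1(ii) to $\tilde Q$. $\square$

**Proof of Theorem 2.** (i) Let $M=dm$ be the number of arcs. Then $\pi_u=d_u/M\ge1/M$, and $\pi_uq_{uv}=1/(2M)$ for every arc $(u,v)$.

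Let $\operatorname{dist}$ be the graph distance with orientations ignored. For a vector-valued function $g$ on $\bar V$, the Cauchy–Schwarz inequality along a shortest path gives

$$\|g(u)-g(v)\|^2\le2M\operatorname{dist}(u,v)\,\mathcal E(g),\qquad\mathcal E(g)=\sum_{u',v'}\pi_{u'}q_{u'v'}\|g(u')-g(v')\|^2.\tag{8}$$

Fix $f:\bar V^n\to\mathbb S$. Note that $\mathcal D_i(f)$ is obtained by applying $\mathcal E$ in the $i$th variable and averaging over the others. For any two configurations $y,y'$,

$$(f_i(y)-f_j(y))^2\le2(f_i(y')-f_j(y'))^2+4\|f(y)-f(y')\|^2.\tag{9}$$

We derive three lower bounds on $\kappa$.

*Moving one agent to another.* Take $y'=y^{i\to y_j}$ in (9), apply (8), and average with respect to $\mu$. Since $\pi_{y_j}\geq1/M$,

$$\sum_y\mu(y)(f_i(y)-f_j(y))^2\le2M\,\mathcal U(f)+8Mm\,\mathcal D_i(f).$$

Summing over $i<j$ and using (5) and (7), we obtain

$$\kappa\ge\frac c{dm^2}.\tag{10}$$

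*A logarithmic gain for $n=3$.* For nodes $u,v$ put $x=f(u,u,v)$ and $x'=f(u,v,v)$. By (5) and the triangle inequality, $(x_1-x_2)^2+(x_2-x_3)^2\ge1$. So (8) and (9) give

$$1\le(x_1-x_2)^2+2(x_2'-x_3')^2+8M\operatorname{dist}(u,v)\,\mathcal E\big(f(u,\cdot,v)\big).$$

Multiply by $\pi_u\pi_v/\big(M(1+\operatorname{dist}(u,v))\big)$ and sum over $u,v$. Using $1/M\le\min(\pi_u,\pi_v)$, we get

$$\frac1M\sum_{u,v}\frac{\pi_u\pi_v}{1+\operatorname{dist}(u,v)}\le3\,\mathcal U(f)+8\,\mathcal D_2(f).$$

Let $Z=1+\operatorname{dist}(u,v)$, where $u,v$ are independent samples from $\pi$. For an integer $1\le r\le m$, cut a depth-first tour of a spanning tree into pieces of at most $r$ consecutive nodes. Assign each node to one piece containing it. This partitions $\bar V$ into at most $3m/r$ sets of diameter at most $r-1$.

By the Cauchy–Schwarz inequality, $u$ and $v$ lie in the same set with probability at least $r/(3m)$. Hence

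$$\mathbb E\frac1Z=\sum_{r\ge1}\frac{\mathbb P(Z\le r)}{r(r+1)}\ge\frac1{3m}\sum_{r=1}^m\frac1{r+1}.$$

Together with (7), this yields

$$\kappa\ge\frac{c\log m}{dm^2}\qquad(n=3).\tag{11}$$

*Moving two agents to a common neighbor.* Let $I_v$ be the set of nodes $u$ such that $(u,v)$ is an arc and $d_u\ge d/2$. At most $M/2$ arcs start at nodes of smaller out-degree, so $\sum_v|I_v|\ge M/2$. By convexity,
$$\sum_v|I_v|^n\ge m(d/2)^n.$$
Also $|I_v|\le d_v$, and $\pi_u\ge1/(2m)$ for $u\in I_v$.

Fix $i<j$ and put $\omega=(2M)^{-2}(4m)^{2-n}$. For $v\in\bar V$ and $y\in I_v^n$, let $y'$ be obtained from $y$ by moving agents $i$ and $j$ to $v$. The stationary probability of the transition $y\to y'$ is at least $\omega$, and the pair $(y,y')$ determines $v$. Each $y'$ arises from at most $d_v^2$ configurations $y$, and $d_v^2\omega\le\mu(y')$.

Multiplying (9) by $\omega$ and summing therefore gives

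$$\omega\sum_v\sum_{y\in I_v^n}(f_i(y)-f_j(y))^2\le2\,\mathcal U(f)+4\,\mathcal D(f).$$

Summing over $i<j$ and using (5), we obtain

$$\kappa\ge c\,\omega\,md^n\ge\frac{c\,d^{\,n-2}}{m^{n-1}}.\tag{12}$$

Part (i) follows from (10), (11), (12) and Theorem 1(i).

(ii) Put $k=\lfloor m/(2s)\rfloor$ and $\ell=m-ks$, so that $m/4\le ks\le m/2\le\ell$. Take a path with nodes $1,\dots,\ell$. For each $1\le j\le k$, add $s$ new nodes that form a clique together with the path node $js$.

The resulting graph has $m$ nodes and $M=2(\ell-1)+ks(s+1)$ arcs. Hence $ms/4\le M\le3ms$. All degrees are at most $3s$, so $\pi_u\le12/m$.

Define $\phi(u)=u/s$ on the path, and $\phi=j$ on the $j$th clique. For real $a$ and $r\ge1$, at most $6rs$ nodes satisfy $|\phi-a|\le r$. Therefore

$$\pi\{|\phi-a|\le r\}\le72rs/m.\tag{13}$$

Let $\zeta$ be the change of $\phi$ in one stationary step. It is nonzero only along path edges, which are used with probability at most $m/M\le4/s$. On those edges $|\zeta|=1/s$. Thus $\mathbb E\zeta^2\le4s^{-3}$.

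Let $\rho(y)=\max_j|\phi(y_j)-\phi(y_1)|$, and define

$$h_1(y)=0,\qquad h_j(y)=|\phi(y_j)-\phi(y_1)|+\max\{1-\rho(y),0\}\quad(j\ge2).$$

Then $\operatorname{osc}h=\max\{\rho,1\}$. We use the test map $f=\hat h$.

The term $U_y(f(y))$ is at most $n$. It vanishes unless $\rho(y)<1$ and $y_j=y_1$ for some $j\ge2$. By (13) and the bound on $\pi_u$,

$$\mathcal U(f)\le\frac Cm\Big(\frac sm\Big)^{n-2}.$$

When agent $i$ takes a step with increment $\zeta$, each $h_j$ changes by at most $2|\zeta|$. So (6) gives
$$\mathcal D_i(f)\le C\,\mathbb E\big(\zeta^2\max\{\rho,1\}^{-2}\big),$$
where $\rho$ is evaluated before the step.

Condition on the position and the step of agent $i$. The event $\rho\le r$ forces the other $n-1$ values of $\phi$ to lie within $2r$ of $\phi(y_i)$. For $r\ge1$ this has conditional probability at most $(Crs/m)^{n-1}$, by (13). The conditional mean of $\max\{\rho,1\}^{-2}$ is therefore at most

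$$\int_1^\infty2r^{-3}\min\{1,(Crs/m)^{n-1}\}\,dr\le C\Lambda\Big(\frac sm\Big)^2.$$

By (7), $\mathcal D(f)\le C\Lambda/(sm^2)$. Hence $\kappa\le C\,\Gamma(m,s)\le C\,\Gamma(m,d)$, and Theorem 1(ii) completes the proof. $\square$

**Proof of Theorem 3.** By (2) and Lemma 3,
$$c\,m^{1-n}\le\gamma\le C\,\pi^T\pi$$
for every underlying graph. This settles $n=2$, since a path has $\pi^T\pi\le C/m$. It also gives the lower bounds in the second row, and it allows us to assume that $m$ is large.

*First row.* For $n=3$,
$$\Gamma(m,d)=m^{-2}\Big(d+\frac{\log m}{d}\Big)\ge2m^{-2}\sqrt{\log m}.$$
For $n\ge4$, take the geometric mean of the two terms of $\Gamma$ with weights $1/(n-1)$ and $(n-2)/(n-1)$. This gives $\Gamma(m,d)\ge m^{-3+2/(n-1)}$. The lower bounds now follow from Theorem 2(i). Theorem 2(ii) attains them, with $s=\lceil\sqrt{\log m}\,\rceil$ and $s=\lceil m^{(n-3)/(n-1)}\rceil$ respectively.

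*Second row.* By Lemma 3, it remains to construct a simple digraph with $\nu\le Cm^{1-n}$. Its lazy walk is also the walk on a weighted digraph with loops, so this covers both classes.

Write $m=2^{H+1}-1+e$ with $0\le e<2^{H+1}$. Take a complete binary tree of height $H$ and attach $e$ extra leaves to its root. Draw an arc from every non-root node to its parent, and from every internal node to every leaf below it. This digraph is strongly connected.

By symmetry, the nodes of the binary tree at height $j$ above its leaves have a common stationary mass $a_j$. Clearly $a_0\le2^{-H}\le4/m$. An internal node receives arcs only from its children, and a node at height $j$ has out-degree at least $2^j$. Hence $a_{j+1}\le2^{1-j}a_j$ for $j+1<H$.

Each extra leaf has mass $a_H/(2^H+e)$. The stationary equation at the root then gives $a_H\le(1+e2^{-H})2^{2-H}a_{H-1}$. Altogether,

$$a_j\le\frac{12}m\,2^{\,j-j(j-1)/2},\qquad0\le j\le H.$$

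In particular every node has mass at most $24/m$. The subtree $\mathcal T_z$ rooted at a node $z$ of height $j$ thus has mass at most $C2^j/m$.

Let $\mathcal B$ be the set of configurations in which some agent occupies the lowest common ancestor $z$ of all the agents. Outside $\mathcal B$, the agents are spread over at least two subtrees rooted at children of $z$. An agent can leave such a subtree only by stepping to $z$, and this puts the configuration in $\mathcal B$. Hence every epoch contains a visit to $\mathcal B$.

The binary tree has at most $m2^{-j}$ nodes at height $j$, and the extra leaves number at most $m$. Therefore

$$\nu\le\mu(\mathcal B)\le n\sum_z\pi_z\,\pi(\mathcal T_z)^{n-1}\le Cm^{1-n}\Big(1+\sum_{j\ge0}2^{\,j(n-1)-j(j-1)/2}\Big)\le Cm^{1-n}.\qquad\square$$

**Remark 3.** The bound $\gamma\ge cm^{1-n}$ has no mean square counterpart. Take two nodes, and let a walker switch between them with probability $\lambda\in(0,1)$. Start with both nodes occupied, with state 0 for the agents on one node and state 1 for those on the other. With probability $(1-\lambda)^{nt}$ nobody moves up to time $t$. So the mean square rate tends to zero with $\lambda$, while $\gamma\ge c$.

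**Remark 4.** We do not claim the upper bounds for balanced links, because (3) can fail for them. Take $n=4$ and $p_{ij}=b_{ij}=1$. Let the pairs $\{1,2\}$ and $\{3,4\}$ stay at two different nodes, starting from the states $(1,-1,1,-1)$. The oscillation tends to zero, although the interval never becomes connected. Independent failures in the two directions of a link randomize the value on which each group settles, and this is what limits the contraction during an epoch.

## References

[1] D. Bajović, J. Xavier, J. M. F. Moura, B. Sinopoli, Consensus and products of random stochastic matrices: exact rate for convergence in probability. arXiv:1202.6389.

[2] I. Benjamini, J. Hermon, Rapid social connectivity. *Electron. J. Probab.* 24 (2019), no. 32.

[3] A. Gaudillière, C. Landim, A Dirichlet principle for non reversible Markov chains and some recurrence theorems. arXiv:1111.2445.

[4] B. Gerencsér, L. Gerencsér, Tight bounds on the convergence rate of generalized ratio consensus algorithms. arXiv:1901.11374.

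[5] B. Gerencsér, M. Kornyik, On convergence rate bounds for Markovian push-sum algorithms. arXiv:2611.30824.

[6] A. Jadbabaie, J. Lin, A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Automat. Control* 48 (2003).

[7] V. Kanade, F. Mallmann-Trenn, T. Sauerwald, On coalescence time in graphs: when is coalescing as fast as meeting? *Proc. SODA* (2019).

[8] J. Lorenz, A stabilization theorem for dynamics of continuous opinions. *Physica A* 355 (2005).

[9] R. Lyons, Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[10] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, On distributed averaging algorithms and quantization effects. *IEEE Trans. Automat. Control* 54 (2009).

[11] M. Porfiri, D. J. Stilwell, E. M. Bollt, J. D. Skufca, Random talk: random walk and synchronizability in a moving neighborhood network. *Physica D* 224 (2006).

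[12] Y. Shang, Multi-agent coordination in directed moving neighbourhood random networks. *Chinese Physics B* 19 (2010), 070201.

[13] J. D. Skufca, E. M. Bollt, Communication and synchronization in disconnected networks with dynamic topology: moving neighborhood networks. *Math. Biosci. Eng.* 1 (2004).

[14] B. Touri, A. Nedić, Product of random stochastic matrices. arXiv:1110.1751.
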